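# Sharp One-Step Rates for Function Space Flow Matching with Minibatch Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow matching for function-valued data can pair prior and data samples by minibatch optimal transport (OT). We determine how much this pairing improves the sampler that takes one Euler step along the exact velocity field. Let the data live on the $d$-torus and have a bounded second moment in $H^\alpha$. Let the prior be white noise smoothed by $\beta$ derivatives, and let the cost be the squared $H^k$ distance, with $\alpha+\beta>2k$. For batch size $b$, small or zero entropic regularization, and any resolution of at least $9\log b$ modes, the worst-case $W_1$ error is $(\log b)^{-r}$ up to powers of $\log\log b$, where
$$r=\min\Big\{\frac\alpha d,\ \frac14+\frac{\alpha+\beta-2k}{2d}\Big\}.$$
No rule for pairing within batches has an exponent above $\alpha/d$. With a white-noise prior, the flat $L^2$ cost therefore has the optimal exponent exactly when $\alpha\le d/2$. For smoother data, a Sobolev cost of sufficiently negative order is optimal and strictly better. The upper bound extends to the fine-grid limit of Sobolev-RBF kernels of order $k\le0$, for white noise, data in the unit Sobolev ball and bandwidth at least $2$. For white noise and the $L^2$ cost, we also prove convergence and straightening, uniformly in the resolution, for every data law with a second moment, as the batch grows and the regularization vanishes.

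## 1 Introduction

Functional Flow Matching [2] learns a velocity field that carries a Gaussian prior to a distribution of functions. Xu, Markovich, Barancikova and Sun [1] replace its independent endpoint pairing by minibatch OT under a kernel cost. They find experimentally that the samples improve, and that the benefit depends on the cost and the prior. Their theorems control the value of the transport problem. They leave open whether the coupling provably improves samples or straightens the flow, and their theory does not select among costs.

The usual finite-dimensional argument bounds the training loss by the excess of the minibatch cost over the population OT cost [4, 8]. With a white-noise prior, which [1] selects for its Navier–Stokes benchmarks, that excess can diverge as the grid is refined, at every batch size. Dimension-free stability of Brenier maps is not available as a substitute [22].

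We compare a batch with a batch of twice the size instead. Doubling gains little transport value, even when the total remaining gain is infinite. We show that a small gain from doubling forces two independent batches to give nearly the same partner to a shared noise sample. Our contributions, all for the exact velocity field, are the following.

1. **The exact exponent** (Theorem 1). We find the worst-case one-step rate over Sobolev classes, for power-law Gaussian priors and quadratic Sobolev costs with $\alpha+\beta>2k$. We also find the best exponent over all batch couplings. Changing the cost can change the exponent, and tuning the regularization cannot compensate.
2. **RBF kernels** (Theorem 2). For white noise, bounded data and a fixed large enough bandwidth, Sobolev-RBF kernels of order $k\le0$ satisfy the same upper bound in the fine-grid limit.
3. **Arbitrary data** (Theorem 3 and Proposition 4). For white noise and the $L^2$ cost, a second moment suffices for convergence and straightening uniformly in the resolution. For each data law whose quantization error decays like a power $s^{-a}$ of the rate $s$, with $a<1/2$, this coupling nearly minimizes the regression residual among all batch couplings.

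## 2 Background

### 2.1 Flow Matching in Function Space

Order the real Fourier basis of $L^2(\mathbb T^d)$ by frequency and identify a function with its coefficients. Write $|f|$ for the $L^2$ norm and
$$\|f\|_s^2=\sum_{j\ge1}j^{2s/d}f_j^2 ,\qquad s\in\mathbb R,$$
which is an equivalent $H^s$ norm. Let $\mathcal P_\alpha$ be the set of laws $\nu$ with $\int\|f\|_\alpha^2\,d\nu\le1$.

At resolution $N$, the projection $\Pi_N$ keeps the first $N$ coefficients, and a data sample $X$ has law $\nu_N=(\Pi_N)_\#\nu$. Let $Z\sim\gamma$ be standard Gaussian in $\mathbb R^N$. The prior sample is $f_0=(j^{-\beta/d}Z_j)_{j\le N}$, with $\beta\ge0$. The case $\beta=0$ is white noise, and $\beta>d/2$ gives a Gaussian process prior on $L^2$.

A coupling $\pi$ of $Z$ and $X$ defines the path $g_t=(1-t)f_0+tX$ and the velocity $v_t(g)=\mathbb E[X-f_0\mid g_t=g]$. One Euler step from time $0$ to time $1$ returns
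$$f_0+v_0(f_0)=T(Z):=\mathbb E[X\mid Z].$$
We study the **one-step error** and the **residual**,
$$\mathcal W(\pi)=W_1(T_\#\gamma,\nu_N),\qquad \mathcal R(\pi)=\mathbb E|X-T(Z)|,$$
where $W_1$ is taken in the $L^2$ norm. Clearly $\mathcal W\le\mathcal R$.

### 2.2 Minibatch Couplings

Draw independent samples $Z^1,\dots,Z^b\sim\gamma$ and $X^1,\dots,X^b\sim\nu_N$. Choose a doubly stochastic matrix $P$ by any measurable, possibly randomized, rule. Output $(Z^i,X^j)$ with probability $P_{ij}/b$. We call the law $\pi$ of this pair a **batch coupling**. Every cost and every kernel gives one. Since $P_{ij}\le1$,
$$\pi\le b\,\gamma\otimes\nu_N.\tag{1}$$

Throughout, set
$$n=\log b,\qquad a=\frac\alpha d,\qquad \theta=\frac{\beta-2k}{d},\qquad A=\operatorname{diag}(j^{-\theta}).$$
The cost $\frac12\|f_0-X\|_k^2$ equals $-\langle Z,AX\rangle$ plus terms that depend on one endpoint only. Entropic OT for this cost, with regularization $\varepsilon\ge0$, therefore chooses $P$ to maximize
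$$\frac1b\sum_{i,j}P_{ij}\Big(\langle Z^i,AX^j\rangle-\varepsilon\log(bP_{ij})\Big).\tag{2}$$
When $\varepsilon=0$ we take the maximizer of largest entropy. The resulting batch coupling is denoted $\pi_{b,\varepsilon}$.

## 3 One-Step Generation with Minibatch Optimal Transport

All proofs are in Appendix B.

### 3.1 The Exact Exponent on Sobolev Classes

**Theorem 1 (Batch-size law).** *Let $a>0$ and $a+\theta>0$, and put*
$$\eta=n^{-(a+\theta+1/2)},\qquad r=\min\Big\{a,\ \frac14+\frac{a+\theta}{2}\Big\}.$$
*There is $C=C(a,\theta)$ such that the following hold for all $b\ge C$.*

*(i) For every $N$, every $\varepsilon\in[0,\eta]$ and every $\nu\in\mathcal P_\alpha$,*
$$\mathcal W(\pi_{b,\varepsilon})\le\mathcal R(\pi_{b,\varepsilon})\le(\log n)^C\,n^{-r}.$$

*(ii) For every $N\ge9n$ and every $\varepsilon\ge0$, there is $\nu\in\mathcal P_\alpha$ with*
$$\mathcal W(\pi_{b,\varepsilon})\ge(\log n)^{-C}\,n^{-r}.$$

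*(iii) For every $N\ge9n$, there is a law supported in $\{\|f\|_\alpha\le1\}$ for which every batch coupling $\pi$ has $\mathcal W(\pi)\ge n^{-a}/C$.*

Part (i) needs no density for the data and no regularity of a transport map. Weights comparable to $j^{-\theta}$ give the same exponent, since they amount to a bounded invertible rescaling of the data coordinates.

The two terms in $r$ have different origins. A batch carries at most $n$ nats, enough to resolve about $n$ modes, and the remaining modes cost $n^{-a}$. Informally, the modes near this cutoff also act on the lowest modes as an entropic regularization of strength $\eta$. This blurs the lowest modes at scale $\sqrt\eta$. Lowering $k$ gives the cutoff modes less weight and reduces the blur.

### 3.2 Sobolev-RBF Kernels

Consider white noise with unit variance per grid point, which in our coordinates is $f_0=N^{-1/2}Z$. Let $\pi^{\rm RBF}_{b,\varepsilon}$ be the batch coupling given by entropic OT with cost and regularization
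$$2-2\exp\Big(-\frac{\|f_0-X\|_k^2}{2\sigma^2}\Big),\qquad \varepsilon_N=\frac{2e^{-t_N/2\sigma^2}}{\sigma^2\sqrt N}\,\varepsilon,\qquad\text{where } t_N=\mathbb E\|f_0\|_k^2 .$$
The case $k=0$ is the Euclidean-RBF cost of [1].

**Theorem 2 (Fixed-bandwidth kernels).** *Let $\alpha>0$, $k\le0$, $\sigma\ge2$ and $\theta=-2k/d$. There is $C=C(a,\theta)$ such that, for $b\ge C$, $\varepsilon\in[0,\eta]$ and $\nu$ supported in $\{\|f\|_\alpha\le1\}$,*
$$\limsup_{N\to\infty}\mathcal R(\pi^{\rm RBF}_{b,\varepsilon})\le(\log n)^C\,n^{-r}.$$

By Theorem 1(iii), these kernels attain the best possible exponent whenever $k\le\min\{0,\ d/4-\alpha/2\}$. In that range their mismatch with the quadratic cost does not affect the exponent.

### 3.3 Arbitrary Data and Straightness

For a law $\nu$ on $L^2$ with a finite second moment, let $f\sim\nu$ and $M^2=\mathbb E|f-\mathbb Ef|^2$. Define the quantization error and its average by
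$$Q(s)=\inf_{\#\mathcal C\le e^s}\mathbb E\operatorname{dist}(f,\mathcal C),\qquad \bar Q(n)=\frac1{\sqrt n}\Big(M+\int_0^n\frac{Q(s)}{\sqrt s}\,ds\Big).$$

**Theorem 3 (Every data law).** *Let $\beta=k=0$ and let $\nu$ have a finite second moment. The constant $C$ below is universal.*

*(i) $\sup_N\mathcal R(\pi_{b,\varepsilon})\to0$ as $b\to\infty$ and $\varepsilon\to0$, at any relative speed.*

*(ii) For all $N$, $b\ge16$, $\varepsilon\ge0$ and integers $K\ge1$,*
$$\mathcal R(\pi_{b,\varepsilon})\le C\sqrt{\log n}\;\bar Q(n)+C\varepsilon\sqrt n,\qquad \frac1K\sum_{i=1}^K\mathcal R(\pi_{2^i,0})^2\le C\,\bar Q(K)^2 .$$

*(iii) For $b\ge2$, every batch coupling satisfies $2\mathcal R(\pi)\ge Q(3n)-e^{-b/2}M-\mathbb E|f-\Pi_Nf|$.*

If $Q(s)\asymp s^{-a}$ as $s\to\infty$, with $0<a<1/2$, then $\bar Q(n)\asymp Q(3n)$. At fine resolution, exact minibatch OT then has a residual within a factor $O(\sqrt{\log\log b})$ of the best batch coupling for that law. The comparison includes couplings designed with full knowledge of $\nu$.

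Excess-cost bounds give nothing in this regime. For Gaussian data with standard deviations $j^{-a-1/2}$ and $a\le1/2$, the optimal value of $\mathbb E\langle Z,X\rangle$ is $\sum_{j\le N}j^{-a-1/2}$, which diverges. A batch coupling attains at most $M\sqrt{2n}$.

The residual also controls how far the velocity field is from the straight training paths, at every time.

**Proposition 4 (Straightness).** *Let $k=0$, with any $\beta,b,\varepsilon,N$, and let $\nu$ have a finite second moment. Under $\pi_{b,\varepsilon}$, for every $t\in[0,1)$,*
$$\mathbb E\big|X-f_0-v_t(g_t)\big|\le\frac{2\,\mathcal R(\pi_{b,\varepsilon})}{1-t}.$$

## 4 Consequences for the Choice of Cost

| Prior | Quadratic cost | Exponent $r$ | Optimal if and only if |
|---|---|---|---|
| White noise | $L^2$ | $\min\{\frac\alpha d,\frac14+\frac{\alpha}{2d}\}$ | $\alpha\le d/2$ |
| White noise | $H^k$, $2k<\alpha$ | $\min\{\frac\alpha d,\frac14+\frac{\alpha-2k}{2d}\}$ | $k\le d/4-\alpha/2$ |
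| Gaussian process | $L^2$ | $\min\{\frac\alpha d,\frac14+\frac{\alpha+\beta}{2d}\}$ | $\alpha\le\beta+d/2$ |

**Rough fields.** For $\alpha\le d/2$, no kernel improves on the exponent of the flat cost. This is compatible with the tie between kernel and $L^2$ costs on the turbulent benchmark of [1]. That experiment uses trained networks and a multistep solver, so it is not a test of our theorems.

**Smooth fields.** Above this threshold, the cost matters. For $d=1$, $\alpha=2$ and white noise, worst-case error $\delta$ requires $\log b=\delta^{-4/5+o(1)}$ with the $L^2$ cost. With the $H^{-1}$ cost it requires only $\log b=\delta^{-1/2+o(1)}$. Since $r$ is nonincreasing in $k$, putting derivatives into a quadratic cost never improves the exponent.

## 5 Related Work

Minibatch OT [5] entered flow matching through [3, 4]. Boïté, Delon and Nadjahi [6] prove rates for finitely supported targets in $\mathbb R^d$, and Jeon [7] studies sharp asymptotics in that setting. Chen and Levine [8] consider the $W_2$ analogue of $\mathcal W$ in $\mathbb R^d$. They prove strict improvement over independent pairing, and convergence as the batch grows. Li et al. [9] prove qualitative consistency of minibatch OT in Hilbert space when both marginals have second moments, which excludes white noise. Theorems 1(iii) and 3(iii) are function-space relatives of the finite-batch uncertainty bound of Zhang et al. [10]. Logarithmic rates for empirical measures of functional data appear in Lei [11].

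Several tools come from elsewhere. The sequential matching in Lemma 6 follows an idea from online matching [14, 15]. Smoothing followed by a negative Sobolev estimate is standard in random matching [16, 17], and Lemma 5 is the hypercontractive computation behind Talagrand's inequality [18]. Information-constrained transport from a Gaussian is studied in [12, 13]. Our bound (13) is a first-moment variant of Dudley's chaining bound [23] and of the rate-distortion integral of Liu [12]. Proposition 4 uses the proximal description of OT flows, as in [19].

To our knowledge, the two-batch estimate of Lemma 8, the resolution-uniform rates and the dependence of the exponent on the cost are new.

## 6 Conclusion and Limitations

On Sobolev classes, minibatch OT improves one-step generation at a power of $\log b$. We identified the power, and the quadratic costs that make it optimal among all batch couplings.

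**Limitations.** The results concern the exact velocity field and do not cover network training or multistep solvers. Theorem 1 is sharp only up to powers of $\log\log b$. Its hard laws depend on $b$, and in part (ii) also on the cost and on $\varepsilon$. For RBF kernels we prove the upper bound and the universal lower bound, but not the analogue of part (ii). Their regularization must also shrink with the resolution. Signature kernels are covered only by the universal lower bounds.

## A Additional Technical Background

### A.1 Semidiscrete Duality

Given $y^1,\dots,y^m\in\mathbb R^N$, prices $\psi\in\mathbb R^m$ and a probability vector $u$, set
$$\mathcal L(z,u)=\sum_ju_j\big(\langle z,y^j\rangle-\psi_j-\varepsilon\log(mu_j)\big),\qquad \varphi(z)=\max_u\mathcal L(z,u).$$
By semidiscrete duality [20, Chapter 5], there are prices with $\sum_j\psi_j=0$ and a maximizer $u(z)$ with $\int u_j\,d\gamma=1/m$ for every $j$. We choose both measurably in the points. Then $\int\varphi\,d\gamma$ is the optimal value of the regularized problem between $\gamma$ and the empirical measure.

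The function $\varphi$ is convex, and $\nabla\varphi=\sum_ju_jy^j$ almost everywhere. By Jensen's inequality, for any set $I$ of coordinates,
$$\int|\nabla_I\varphi|^2d\gamma\le\frac1m\sum_j|y^j_I|^2.\tag{3}$$

### A.2 Entropy and Hypercontractivity

The Donsker–Varadhan inequality states that $\mathrm{KL}(\mu'\|\mu)\ge\int h\,d\mu'-\log\int e^h d\mu$. In particular, if $\mu'\le B\mu$ and $\int e^{\lambda h}d\mu\le e^{\lambda^2s^2/2}$ for all $\lambda$, then
$$\int h\,d\mu'\le s\sqrt{2\log B}.\tag{4}$$

Let $\mathsf O_t$ be the Ornstein–Uhlenbeck semigroup, which multiplies the Hermite component of degree $i$ by $e^{-it}$. Define the Hilbert seminorm
$$\|h\|_{-1}^2=2\int_0^\infty\operatorname{Var}_\gamma(\mathsf O_sh)\,ds .$$
From here on, $\|\cdot\|_p$ and $\|\cdot\|_{-1}$ applied to functions of $z$ refer to $\gamma$. For centered $h$, the Hermite expansion gives
$$\int\varphi h\,d\gamma\le\|\nabla\varphi\|_2\|h\|_{-1}\le\|\nabla\varphi\|_2\|h\|_2.\tag{5}$$

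**Lemma 5.** *If $p\le K$ is a probability density with respect to $\gamma$, with $K\ge2$, then $\|\mathsf O_tp\|_{-1}^2\le CK^{1-t/2}/\log K$ for $t\in[0,1]$.*

*Proof.* Nelson's inequality [21] gives $\|\mathsf O_sp\|_2^2\le\|p\|_{1+e^{-2s}}^2\le K^{1-\tanh s}$. For $s\le1$ we have $\tanh s\ge s/2$. Since $\tanh1>3/4$, for $s\ge1$ we have $\operatorname{Var}(\mathsf O_sp)\le e^{-2(s-1)}K^{1/4}$. Integrating over $s\ge t$ gives at most $4K^{1-t/2}/\log K+K^{1/4}$. Finally, $K^{1/4}\log K\le4K^{1/2}$. ∎

## B Technical Proofs

### B.1 Notation and Achievable Values

Let $Y=AX$ have law $\rho$. In Sections B.1–B.3, $\rho$ is any law on $\mathbb R^N$ with a second moment, $b\ge2$, and constants are universal. Put $B=2b$ and $\tau_\ell^2=\mathbb E\sum_{j>\ell}Y_j^2$. We use the following quantities.

- $V_b$ is the expected maximum of (2).
- $\varphi_m$ is the potential of Section A.1 for $m$ independent samples from $\rho$, and $F_m=\mathbb E\int\varphi_m\,d\gamma$.
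- For a density $p$ with respect to $\gamma\otimes\rho$, set $J(p)=\iint(\langle z,y\rangle-\varepsilon\log p)\,p\,d\gamma\,d\rho$.
- $\mathcal K_B$ is the set of couplings of $\gamma$ and $\rho$ with density at most $B$, and $\Lambda_B=\sup_{\mathcal K_B}\mathbb E\langle Z,Y\rangle\ge0$.

The minibatch coupling and the expected semidiscrete coupling with $B$ points have densities
$$p^{\rm mb}(z,y)=\frac1{b^2}\sum_{i,j}\mathbb E[bP_{ij}\mid Z^i=z,Y^j=y],\qquad p^{\rm sd}(z,y)=\frac1B\sum_j\mathbb E[Bu_j(z)\mid Y^j=y].$$
Both belong to $\mathcal K_B$. Convexity of $x\log x$ gives
$$V_b\le J(p^{\rm mb}),\qquad F_B\le J(p^{\rm sd}).\tag{6}$$

**Lemma 6 (Achievable values).** *We have*
$$V_b\ge\frac1b\sum_{m=1}^bF_m-\varepsilon.\tag{7}$$
*Moreover, let $p\ge0$ satisfy $\int p(z,y)\,d\gamma(z)=1$ for $\rho$-almost every $y$, with $J(p)$ finite. Put $q_m=\frac1m\sum_{j\le m}p(\cdot,Y^j)$. Then*
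$$F_m\ge J(p)-\mathbb E\int\varphi_m(q_m-1)\,d\gamma.\tag{8}$$

*Proof.* Match $Z^1,Z^2,\dots$ in order. When $m$ data points remain, solve their semidiscrete problem and give the next noise $Z^i$ to point $j$ with probability $u_j(Z^i)$.

Conditionally on the data and the past, the chosen index is uniform among those remaining. The remaining index set is therefore independent of the data. Hence
$$\mathbb E\sum_ju_j(Z^i)\big(\langle Z^i,Y^j\rangle-\varepsilon\log(mu_j(Z^i))\big)=F_m .$$

Let $P_{ij}$ be the probability that $i$ is matched to $j$, given all noises and data. This matrix is doubly stochastic. By convexity of $x\log x$, the row of (2) with $m$ remaining points has expectation at least $F_m-\varepsilon\log(b/m)$. Since $\frac1b\sum_m\log(b/m)\le1$, we obtain (7).

For (8), insert $u_j=p(z,Y^j)/(mq_m(z))$ in the definition of $\varphi_m$ wherever $q_m>0$:
$$q_m\varphi_m\ge\frac1m\sum_jp(z,Y^j)\big(\langle z,Y^j\rangle-\psi_j-\varepsilon\log p(z,Y^j)\big)+\varepsilon q_m\log q_m .$$
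Integrate in $z$, use $\sum_j\psi_j=0$ and $\int q_m\log q_m\,d\gamma\ge0$, and take expectations. ∎

### B.2 Doubling the Batch Gains Little

Define the doubling gap $\Delta=(F_B-V_b)_++\varepsilon$.

**Lemma 7.** *(a) For $t\in[0,1]$,*
$$\Delta\le2\varepsilon+t\Lambda_B+C\tau_0\,e^{-nt/4}/\sqrt n .$$
*(b) For integers $\ell\ge1$ and $L\ge2$ with $L^\ell\le\sqrt b$,*
$$\Delta\le2\varepsilon+C\tau_\ell/\sqrt n+C\tau_0\big(\sqrt\ell\,L^{-1/4}+b^{-1/4}\big).$$

*Proof of (a).* Take $p=\mathsf O_tp^{\rm sd}$, with the semigroup acting on $z$. This preserves both marginals, does not increase $\iint p\log p$, and multiplies $\mathbb E\langle Z,Y\rangle$ by $e^{-t}$. By (6), $J(p)\ge F_B-t\Lambda_B$.

The functions $p(\cdot,Y^j)-1$ are independent and have mean zero at each $z$. Lemma 5 therefore gives $\mathbb E\|q_m-1\|_{-1}^2\le CBe^{-nt/2}/(mn)$. By (3), (5) and Cauchy–Schwarz, the last term of (8) is at most $C\tau_0e^{-nt/4}\sqrt{B/(mn)}$. Apply (7) and $\frac1b\sum_{m\le b}\sqrt{b/m}\le2$.

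*Proof of (b).* We may assume $\ell\le N$.

**Step 1: Coarsen the low modes.** Cut $\mathbb R$ into $L$ intervals of equal Gaussian mass. A standard Gaussian conditioned on an interval has variance at most $\min\{1,\text{length}^2\}$, and hence at most the length. The bounded intervals have total length at most $2\sqrt{2\log L}$. The mean conditional variance is thus at most $CL^{-1/2}$.

These intervals cut $\mathbb R^\ell$ into $L^\ell$ boxes. Let $p$ be $p^{\rm sd}$ averaged over each box in $z_{\le\ell}$, with $z_{>\ell}$ and $y$ fixed. Then $p\in\mathcal K_B$, and Jensen's inequality and Cauchy–Schwarz give
$$J(p)\ge F_B-C\tau_0\sqrt\ell\,L^{-1/4}.$$

Let $\bar p$ and $\bar q_m$ be the integrals of $p$ and $q_m$ over $z_{>\ell}$. The density $\bar p(\cdot,y)$ is constant on boxes of mass $L^{-\ell}$, so $\bar p\le\sqrt b$.

**Step 2: Low modes.** By independence, $\mathbb E\|\bar q_m-1\|_2^2\le\sqrt b/m$. So (3) and (5) give
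$$\mathbb E\int\varphi_m(\bar q_m-1)\,d\gamma\le\tau_0\,b^{1/4}m^{-1/2}.$$

**Step 3: High modes.** Fix $z_{\le\ell}$ and $y$ with $\bar p>0$. As a function of $z_{>\ell}$, the density $p/\bar p$ is bounded by $B/\bar p$, and $B/\bar p\ge2\sqrt b$. Lemma 5 in these variables gives $\|p-\bar p\|_{-1}^2\le C\bar pB/n$.

The functions $(p-\bar p)(\cdot,Y^j)$ are independent with mean zero. Apply (5) in $z_{>\ell}$, integrate over $z_{\le\ell}$ and use (3):
$$\mathbb E\int\varphi_m(q_m-\bar q_m)\,d\gamma\le C\tau_\ell\sqrt{B/(mn)}.$$
Inserting the three estimates in Lemma 6 proves (b). ∎

### B.3 Two Batches Agree on the Partner of a Noise

Take two batches that share their first noise $Z=Z^1$ and are otherwise independent. Let $Y$ and $Y'$ be partners of $Z$, drawn independently from the first rows of the two plans. The plans are equivariant under row permutations. So, given $Z$, the vectors $Y$ and $Y'$ are independent with the conditional law prescribed by $\pi_{b,\varepsilon}$. For the corresponding data samples, Jensen's inequality gives
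$$\mathcal R(\pi_{b,\varepsilon})\le\mathbb E|X-X'|.\tag{9}$$

**Lemma 8 (Two-batch estimate).** *For every $\zeta\in[0,1]$ and every diagonal matrix $R$ with entries $R_j\in[0,1]$,*
$$\zeta\,\mathbb E|Y-Y'|\le C(\Delta+\zeta^2\Lambda_B),\qquad \mathbb E|R(Y-Y')|\le C\Big(\Delta+\sum_jR_j^2(\mathbb EY_j^2)^{1/2}\Big).$$

*Proof.* **Step 1: A common potential.** Let $\varphi$ and $\mathcal L$ be as in Section A.1 for all $B$ data points of the two batches. They are independent of the noises. Set $\Gamma(z,u)=\varphi(z)-\mathcal L(z,u)\ge0$.

Let $u$ and $u'$ be the two first rows, extended by zeros to length $B$. By exchangeability, $\mathbb E\Gamma(Z,u)$ equals the expected average of $\Gamma$ over the rows of the first batch. Since the columns sum to one,
$$\mathbb E\Gamma(Z,u)=F_B-V_b+\varepsilon\log2+\mathbb E\frac1b\sum_{j\le b}\psi_j .$$
Adding the same identity for the second batch cancels the prices. Thus $\mathbb E\Gamma(Z,u)+\mathbb E\Gamma(Z,u')\le2\Delta$.

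**Step 2: Perturb the noise.** Put $\mathcal D(h)=\varphi(Z+h)-\varphi(Z)-\langle h,\nabla\varphi(Z)\rangle\ge0$ and $E^j=Y^j-\nabla\varphi(Z)$. For any probability vector $\tilde u$, the inequality $\varphi(Z+h)\ge\mathcal L(Z+h,\tilde u)$ reads
$$\sum_j\tilde u_j\langle h,E^j\rangle\le\Gamma(Z,\tilde u)+\mathcal D(h).\tag{10}$$

Let $\xi$ be an independent standard Gaussian vector. Set $S=I-(I-R^2)^{1/2}$ and $h_\pm=-SZ\pm R\xi$. Then $Z+h_\pm\sim\gamma$, independently of the data. Hence
$$\mathbb E\mathcal D(h_\pm)=\mathbb E\langle SZ,\nabla\varphi(Z)\rangle.$$

**Step 3: Split by sign.** Write $u=su^++(1-s)u^-$, where $u^\pm$ are the normalized restrictions of $u$ according to the sign of $\langle R\xi,E^j\rangle$. The entropy of this split is at most $\log2$, so
$$s\Gamma(Z,u^+)+(1-s)\Gamma(Z,u^-)\le\Gamma(Z,u)+\varepsilon\log2.$$
Apply (10) to $(u^+,h_+)$ and $(u^-,h_-)$ with weights $s$ and $1-s$:
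$$\sum_ju_j|\langle R\xi,E^j\rangle|\le\sum_ju_j\langle SZ,E^j\rangle+\Gamma(Z,u)+\varepsilon\log2+\mathcal D(h_+)+\mathcal D(h_-).$$
Taking expectations gives
$$\mathbb E|\xi_1|\cdot\mathbb E|R(Y-\nabla\varphi(Z))|\le\mathbb E\Gamma(Z,u)+\varepsilon\log2+\mathbb E\langle SZ,Y\rangle+\mathbb E\langle SZ,\nabla\varphi(Z)\rangle .$$

The last two terms are the means of $\langle Sz,y\rangle$ under $p^{\rm mb}$ and $p^{\rm sd}$. Since $0\le S\le R^2$, each is at most $\sum_jR_j^2(\mathbb EY_j^2)^{1/2}$. When $R=\zeta I$, each is also at most $\zeta^2\Lambda_B$. Add the same bound for $Y'$, and use Step 1 and the triangle inequality. ∎

### B.4 Proof of the Upper Bound (Theorem 1(i))

In Sections B.4–B.6, constants depend on $a$ and $\theta$, and $b$ is large. Write $\bar a=a+\theta>0$. For $\nu\in\mathcal P_\alpha$ we have $\tau_0\le1$ and $\tau_\ell\le\ell^{-\bar a}$. Lemma 7(b), with $L=\lceil n^{4\bar a+4}\rceil$ and $\ell=\lfloor n/(2\log L)\rfloor$, gives
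$$\Delta\le C(\log n)^{\bar a}\eta .$$

Let $\Sigma=(\sum_{j\le n}j^{2\theta-2a})^{1/2}$. Then
$$C^{-1}\le\frac{\Sigma}{\max\{1,n^{\theta-a+1/2}\}}\le C\sqrt{\log n}.$$
Put $\zeta=\sqrt{\eta/\Sigma}$. Take $R_j=\zeta j^\theta$ for $j\le n$, and $R_j=0$ otherwise. These entries are at most $1$: if $\theta\le0$ then $R_j^2\le\eta$, and if $\theta>0$ then $R_j^2\le C/n$.

We have $R(Y-Y')=\zeta\,\Pi_{\lfloor n\rfloor}(X-X')$. By Cauchy–Schwarz,
$$\sum_jR_j^2(\mathbb EY_j^2)^{1/2}=\zeta^2\sum_{j\le n}j^{\theta}(\mathbb EX_j^2)^{1/2}\le\zeta^2\Sigma=\eta .$$
The modes above $n$ contribute at most $2n^{-a}$ to $\mathbb E|X-X'|$. Since $\max\{\sqrt\eta,n^{-a}\}=n^{-r}$, Lemma 8 yields
$$\mathbb E|X-X'|\le C(\log n)^{\bar a}\sqrt{\eta\Sigma}+2n^{-a}\le(\log n)^Cn^{-r}.\tag{11}$$
Conclude by (9). ∎

### B.5 Proof of the Lower Bounds (Theorem 1(ii) and (iii))

**Proof of (iii).** Let $D=\lceil8n\rceil$. Let the first $D$ coordinates of $X$ be independent signs times $D^{-a-1/2}$, and let the others vanish. Then $\|X\|_\alpha\le1$ and $|X|=D^{-a}$.

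By (1), the conditional law of $X$ given $Z$ is at most $b\nu_N$. Applying (4) in each direction gives $|T(Z)|\le D^{-a}\sqrt{2n/D}\le D^{-a}/2$. The norm is $1$-Lipschitz, so $\mathcal W(\pi)\ge D^{-a}/2$. ∎

**Proof of (ii).** In view of (iii), it suffices to find a law with $\mathcal W\ge(\log n)^{-C}\sqrt\eta$. We put a fine ripple on the density of a few low modes, and add about $n$ modes that compete with them for information. Matching upper and lower bounds on $V_b$ will force $T$ to be nearly linear on the low modes, so that it misses the ripple.

**Step 1: Parameters.** Set
$$K=\lceil(\log n)^8\rceil,\quad D=\lceil n\rceil,\quad h=\sqrt K\log n,\quad\lambda=\tfrac12K^{-\bar a-1/2},\quad\varrho=\tfrac12(2D)^{-\bar a}.$$
Write $\iota(x)=-\frac12\log(1-x^2)$. For $\mu>0$, define $c,s\in(0,1)$ and $\mathcal I$ by
$$\frac{c}{1-c^2}=\frac\lambda\mu,\qquad\frac{s}{1-s^2}=\frac{\varrho}{\mu\sqrt D},\qquad \mathcal I=K\iota(c)+D\iota(s).$$
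As $\mu$ increases, $\mathcal I$ decreases continuously from $\infty$ to $0$. Fix the smallest positive $\mu\ge\varepsilon$ with $\mathcal I\le n$. Then $(\mu-\varepsilon)(n-\mathcal I)=0$. Put
$$v=1-c^2,\qquad \omega=\frac{\log n}{\sqrt v},\qquad J^*=\lambda Kc+\varrho\sqrt D\,s-\varepsilon\mathcal I .$$

Since $D\iota(s)\le n\le D$, we have $1-s^2\ge e^{-2}$. Also $v=\mu c/\lambda\ge\mu$ whenever $v\le1/2$. Hence
$$\varrho/\sqrt D\le e^2\mu s,\qquad\mu\ge\eta/C,\qquad v\ge\eta/C.\tag{12}$$

**Step 2: The data.** Let $G\in\mathbb R^K$ have independent coordinates, each with density $1+\sin(\omega x)$ relative to the standard Gaussian. Even functions of $G_j$ have their Gaussian expectations, so $\mathbb EG_j^2=1$. Let $U$ be independent of $G$ and uniform on the unit sphere of $\mathbb R^D$. Set
$$Y=(\lambda G,\varrho U,0,\dots,0),\qquad X=A^{-1}Y.$$
Then $\mathbb E\|X\|_\alpha^2\le K^{2\bar a+1}\lambda^2+(2D)^{2\bar a}\varrho^2\le1$. Write $Z_{\rm lo}$ and $Z_{\rm hi}$ for the two corresponding blocks of $Z$.

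**Step 3: Upper bound on $V_b$.** Work under $\pi_{b,\varepsilon}$. Put $\widehat G=\mathbb E[G\mid Z]$ and $\delta^2=\mathbb E|\widehat G-cZ_{\rm lo}|^2$. By (1) and the independence of $G$ and $U$, the mutual informations satisfy
$$I(Z;G)+I(Z;U)\le I(Z;Y)\le n .$$

Apply Donsker–Varadhan to the law of $G$ given $Z$. As test function, use the log-density of $\mathcal N(\widehat G,vI)$ relative to the standard Gaussian. Its exponential integrates, against the law of $G$, to
$$\prod_{j\le K}\big(1+e^{-\omega^2v/2}\sin(\omega\widehat G_j)\big)\le e.$$
Therefore
$$I(Z;G)\ge K\iota(c)+\frac K2-\frac{\mathbb E|G-\widehat G|^2}{2v}-1 .$$
By orthogonality, $\mathbb E|G-\widehat G|^2=K(1+c^2)-2c\,\mathbb E\langle Z_{\rm lo},G\rangle-\delta^2$. Using $\lambda=\mu c/v$, we get
$$\lambda\mathbb E\langle Z_{\rm lo},G\rangle-\mu I(Z;G)\le\lambda Kc-\mu K\iota(c)-\frac{\mu\delta^2}{2v}+\mu .$$

Next apply Donsker–Varadhan to the law of $Z_{\rm hi}$ given $U$, using the log-density of $\mathcal N(s\sqrt D\,U,(1-s^2)I)$ relative to the standard Gaussian. The same expansion gives
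$$\varrho\,\mathbb E\langle Z_{\rm hi},U\rangle-\mu I(Z;U)\le\varrho\sqrt D\,s-\mu D\iota(s).$$

By (6), $V_b\le\mathbb E\langle Z,Y\rangle-\mu I(Z;Y)+(\mu-\varepsilon)n$. Since $(\mu-\varepsilon)n=(\mu-\varepsilon)\mathcal I$, we conclude that
$$V_b\le J^*-\frac{\mu\delta^2}{2v}+\mu .$$

**Step 4: A competitor.** Define $s'\in[0,s]$ by $D\iota(s')=(D\iota(s)-2h)_+$. Let $p=p_1p_2$, where both factors are densities relative to standard Gaussians:

- $p_1(\cdot,g)$ is the density of $\mathcal N(cg,vI)$ on $\mathbb R^K$;
- $p_2(\cdot,u)$ is the normalized indicator of the cone $\{z\in\mathbb R^D:\langle z,u\rangle\ge s'|z|\}$.

A spherical cap has at least the area of its base disc. Also, the unit ball of $\mathbb R^D$ has at most twice the volume of the unit ball of $\mathbb R^{D-1}$. So the cone has mass at least $(1-s'^2)^{(D-1)/2}/(2D)$, which gives $p_2\le2De^{D\iota(s')}$.

Under $p$ we can write $Z_{\rm lo}=cG+\sqrt v\,\xi$, with $\xi$ an independent standard Gaussian. Then
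$$\log p_1=K\iota(c)+\tfrac12\big(|Z_{\rm lo}|^2-|\xi|^2\big),$$
and the last term has mean zero. Using $\mathbb E|Z_{\rm hi}|\ge\sqrt D-1/\sqrt D$, we find
$$J(p)\ge J^*-\varrho\sqrt D(s-s')-\varrho/\sqrt D-\varepsilon\log(2D).$$
Moreover $Ds(s-s')\le D(s^2-s'^2)\le2D(\iota(s)-\iota(s'))\le4h$. With (12), this gives $J(p)\ge J^*-C\mu h$.

**Step 5: A batch realizes the competitor.** The centered part of $\log p_1$ is a sum of $K$ independent, uniformly subexponential variables. By Bernstein's inequality, the event $\log p_1>K\iota(c)+h$ has probability at most $e^{-(\log n)^2/C}$ under $p$. Outside this event,
$$\log p\le\max\{n-h,\ K\iota(c)+h\}+\log(2D)\le n-(\log n)^2 ,$$
because $K\iota(c)\le CK\log n$ by (12).

Symmetry of $p_1$ in its two arguments and rotation invariance of $p_2$ give
$$\mathbb Eq_m(z)=\prod_{j\le K}\big(1+e^{-\omega^2v/2}\sin(\omega cz_j)\big).$$
This is uniformly within $2Ke^{-(\log n)^2/2}$ of $1$. Split $p$ along the event above. Bound the fluctuation of the bounded part by its variance, and that of the other part by twice its mass. For $m\le b$, this yields
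$$\mathbb E\|q_m-1\|_1\le C\sqrt{b/m}\;e^{-(\log n)^2/C}.$$

The function $\varphi_m$ depends only on $z'=(z_{\rm lo},z_{\rm hi})$ and is $H$-Lipschitz, where $H=\max_{j\le m}|Y^j|$. Since $\mathbb Ee^{|Y|^2}\le C$, we have $\mathbb EH^4\le Cn^2$. Subtract $\varphi_m(0)$ and apply Cauchy–Schwarz:
$$\mathbb E\int\varphi_m(q_m-1)\,d\gamma\le\Big(\mathbb E\int(H^4+|z'|^4)(q_m+1)\,d\gamma\Big)^{1/2}\big(\mathbb E\|q_m-1\|_1\big)^{1/2}.$$
The right side is at most $Cn(b/m)^{1/4}e^{-(\log n)^2/C}$. By (12), its average over $m\le b$ is at most $\mu$. Lemma 6 now gives $V_b\ge J^*-C\mu h$.

**Step 6: Conclusion.** Steps 3 and 5 imply $\delta^2\le Cvh$. So some $j\le K$ satisfies
$$\omega^2\,\mathbb E(\widehat G_j-cZ_j)^2\le C(\log n)^2h/K\le C/\log n .$$
Since $\mathbb E\sin(\omega cZ_j)=0$, it follows that $|\mathbb E\sin(\omega\widehat G_j)|\le C/\sqrt{\log n}$. On the other hand, $\mathbb E\sin(\omega G_j)=\frac12(1-e^{-2\omega^2})$.

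Now $X_j=j^\theta\lambda G_j$ and $T_j=j^\theta\lambda\widehat G_j$. The $1$-Lipschitz test function
$$x\mapsto\frac{j^\theta\lambda}{\omega}\sin\frac{\omega x_j}{j^\theta\lambda}$$
therefore gives $\mathcal W(\pi_{b,\varepsilon})\ge j^\theta\lambda/(4\omega)$. By (12), this is at least $(\log n)^{-C}\sqrt\eta$. ∎

### B.6 Proof for Fixed-Bandwidth Kernels (Theorem 2)

**Step 1: The fine-grid score.** Put
$$w(x)=e^{-\|x\|_k^2/2\sigma^2},\qquad \xi_N=\frac{1}{2\sqrt N}\sum_{j\le N}j^{-\theta}(1-Z_j^2).$$
The kernel is exactly
$$e^{-t_N/2\sigma^2}\,w(X)\exp\Big(\frac{\langle Z,AX\rangle+\xi_N}{\sigma^2\sqrt N}\Big).$$
Remove terms that depend only on $X$ and rescale by $\varepsilon_N/\varepsilon=2e^{-t_N/2\sigma^2}/(\sigma^2\sqrt N)$. The plan then maximizes (2) with $\langle Z^i,AX^j\rangle$ replaced by
$$w(X^j)\big(\langle Z^i,AX^j\rangle+\xi_N^i\big)+o(1).$$
The error tends to zero in probability as $N\to\infty$, with $b$ fixed.

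Let $\chi=1/\sqrt2$ if $\theta=0$, and $\chi=0$ if $\theta>0$. Then $\xi_N$ converges in law to $\chi$ times a standard Gaussian that is independent of any finite set of coordinates of $Z$. The series $\langle Z^i,AX^j\rangle$ converge in mean square. Hence the data and the two score matrices of Section B.3 converge jointly in law. Their limit is the same as for the bilinear problem with features $w(X)(\chi,AX)$ and one extra noise coordinate.

**Step 2: The bilinear problem.** Let $\widetilde X=w(X)(\chi,X)$ if $\theta=0$, and $\widetilde X=w(X)X$ if $\theta>0$. The bilinear problem is (2) for the data $\widetilde X$, and $\|\widetilde X\|_\alpha\le C$. Dividing the data and $\varepsilon$ by this constant leaves the plan unchanged. So (11) applies to $\widetilde X$, uniformly in $N$.

On the unit ball of $L^2$, the function $w$ is $\frac14$-Lipschitz and at least $e^{-1/8}$. Hence $|x-x'|\le2|w(x)x-w(x')x'|$ there. In the bilinear problem, it follows that $\mathbb E|X-X'|\le(\log n)^Cn^{-r}$.

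**Step 3: Passage to the limit.** Given the scores and the data, the mean of $|X-X'|$ is a bounded function of them. For $\varepsilon>0$ this function is continuous.

For $\varepsilon=0$ it is continuous almost everywhere for the limit law. Indeed, $x\mapsto w(x)Ax$ is injective on the ball. Given the data, two assignments with different matched values therefore have totals that differ by a nondegenerate Gaussian. Almost surely, all optimal assignments have the same matched values, and every optimal plan for nearby scores is a mixture of these assignments.

Thus $\mathbb E|X-X'|$ has the same limit in the kernel problem and in the bilinear problem. Inequality (9) holds for the kernel plan as well, which completes the proof. ∎

### B.7 Proof for Arbitrary Data (Theorem 3)

Here $Y=X$. Translating the data does not change the plan, so in (i) and (ii) we assume $\mathbb Ef=0$. Then $\tau_0\le M$.

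**Proof of (i).** Lemma 7(a) with $t=0$ gives $\Delta\le2\varepsilon+CM/\sqrt n$. Apply Lemma 8 with $R=\zeta\Pi_\ell$:
$$\mathcal R(\pi_{b,\varepsilon})\le C\Big(\frac{\varepsilon+M/\sqrt n}{\zeta}+\zeta\sqrt\ell\,M\Big)+2\,\mathbb E|f-\Pi_\ell f| .$$
The right side does not depend on $N$. Let $b\to\infty$ and $\varepsilon\to0$, then $\zeta\to0$, and finally $\ell\to\infty$. ∎

**Proof of (ii). Step 1: Chaining.** We claim that, for any real $x\ge1$ with $\log B\le2x$,
$$\Lambda_B\le C\sqrt x\,\bar Q(x).\tag{13}$$
Let $I=\lfloor\log_2x\rfloor$. For $0\le i\le I$, take a codebook with at most $e^{2^i}$ points that nearly attains $Q(2^i)$. Project it to $\mathbb R^N$ and add the point $0$. Let $X^{(i)}$ be its closest point to $X$, and let $X^{(-1)}=0$.

The increment $V_i=X^{(i)}-X^{(i-1)}$ satisfies $|V_i|\le2|X|$ and takes at most $K_i=e^{2^{i+2}}$ values. Let $\xi_i$ be the maximum, over its nonzero values $y$, of $(\langle Z,y\rangle/|y|-2\sqrt{\log K_i})_+$. A union bound gives $\mathbb E\xi_i^2\le1/K_i$. So, under any coupling,
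$$\mathbb E\langle Z,V_i\rangle\le2\sqrt{\log K_i}\;\mathbb E|V_i|+2MK_i^{-1/2}.$$

For a coupling in $\mathcal K_B$, condition on $X$ and use (4) to get
$$\mathbb E\langle Z,X-X^{(I)}\rangle\le2\sqrt x\;\mathbb E|X-X^{(I)}|.$$
Summing gives $\Lambda_B\le C\big(M+\sum_{i\le I}2^{i/2}Q(2^i)\big)$. Since $Q$ is nonincreasing, (13) follows.

**Step 2: Every batch size.** Take $t=2(\log n)/n$. Lemma 7(a) gives $\Delta\le2\varepsilon+t\Lambda_B+CM/n$. Lemma 8 with $\zeta=\sqrt t$, together with (9) and (13), gives the first bound.

**Step 3: Dyadic averages.** Let $\varepsilon=0$. Since $V_b\ge0$, we have $\Delta\le F_B\le\Lambda_B$. Optimizing $\zeta$ in Lemma 8 gives $\mathcal R^2\le C\Delta\Lambda_B$.

The sequence $F_m$ starts at $F_1=0$ and is nondecreasing. Indeed, the optimal value is concave in the target, and an empirical measure is the average of its leave-one-out versions. For $b=2^i$, (7) therefore gives
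$$\Delta\le\sum_{l=0}^i2^{-l}\big(F_{2^{i+1}}-F_{2^{i-l}}\big).$$
The sum over $i\le K$ telescopes to at most $\sum_l(l+1)2^{-l}F_{2^{K+1}}\le4\Lambda_{2^{K+1}}$. Hence $\sum_{i\le K}\mathcal R(\pi_{2^i,0})^2\le C\Lambda_{2^{K+1}}^2$. Apply (13) with $x=K$. ∎

**Proof of (iii).** Let $e(x)=\mathbb E[\,|X-T(Z)|\mid X=x]$. By Markov's inequality and (1),
$$\gamma\{z:|x-T(z)|\le2e(x)\}\ge\frac1{2b}.$$
Form a codebook from $\mathbb EX$ and the images under $T$ of $b^2$ independent noises. It has at most $b^3$ points. It misses the ball of radius $2e(x)$ around $x$ with probability at most $e^{-b/2}$. Its expected distance to $X$ is thus at most $2\mathcal R(\pi)+e^{-b/2}M$. Adding $\mathbb E|f-\Pi_Nf|$ gives an upper bound on $Q(3n)$. ∎

### B.8 Proof of Straightness (Proposition 4)

For $k=0$ the score in (2) is $\langle f_0^i,X^j\rangle$. Fix everything except the first prior sample $x=f_0^1$. Then $b$ times the maximum of (2) is convex in $x$, with subgradient $\sum_jP_{1j}X^j$. Averaging over the rest of the batch gives a finite convex function $\Psi$ with $T(Z)\in\partial\Psi(f_0)$.

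The case $t=0$ is immediate. For $t\in(0,1)$, put $s=t/(1-t)$ and $y=g_t/(1-t)=f_0+sX$. The resolvent $\mathsf J=(I+s\partial\Psi)^{-1}$ is $1$-Lipschitz and satisfies $\mathsf J(f_0+sT(Z))=f_0$. The estimator $\widehat X=(y-\mathsf J(y))/s$ is a function of $g_t$, and
$$|X-\widehat X|=\frac1s\big|\mathsf J(f_0+sX)-\mathsf J(f_0+sT(Z))\big|\le|X-T(Z)| .$$
Hence $\mathbb E|X-\mathbb E[X\mid g_t]|\le2\,\mathbb E|X-\widehat X|\le2\mathcal R(\pi_{b,\varepsilon})$. The claim follows from
$$X-f_0-v_t(g_t)=\frac{X-\mathbb E[X\mid g_t]}{1-t}.\qquad\blacksquare$$
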